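# How Much Does Momentum Help SGD Without Replacement?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is usually run on shuffled data and with momentum. Without momentum, its worst-case error on a smooth strongly convex sum of $n$ functions decays like $K^{-2}$ after $K$ epochs, and shuffling beats sampling with replacement only once $K$ exceeds the condition number $\kappa$. We determine the best worst-case error when a constant momentum coefficient $\beta$ is tuned together with the learning rate $\eta$. A fixed $\beta$ cannot improve on $K^{-2}$. Setting $\eta/(1-\beta)$ to the inverse strong convexity constant gives error $\widetilde O(\kappa/(nK^3))$ under random reshuffling, from $\widetilde O(\sqrt\kappa+\kappa/n)$ epochs onward. From $\widetilde O(\kappa)$ epochs onward, the same rule gives $\widetilde O(\kappa/(nK^4))$ for a single shuffle and $\widetilde O(\kappa/K^4)$ for every fixed order. These bounds hold for general smooth convex components, without interpolation or Hessian regularity. Lower bounds valid for all pairs $(\eta,\beta)$ match all three rates up to logarithmic factors.

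## 1 Introduction

Training procedures typically visit every example once per epoch. The order may be redrawn in each epoch (random reshuffling, RR), drawn once (single shuffle, SS), or given in advance (incremental gradient, IG). For plain SGD on smooth strongly convex problems, a long line of work has established the optimal rate under each scheme. It has also identified a limitation: the worst-case rate is no better than that of sampling with replacement until the number of epochs reaches the condition number (Safran and Shamir, 2021).

The optimizer used in practice also maintains an exponential moving average (EMA) of its gradients. Safran and Shamir (2021) leave the effect of momentum as a topic for further study. Several analyses recover the rates of plain SGD (Tran et al., 2024; Qiu et al., 2024), and Shaw and Whalley (2025) show that momentum can improve the order of the error in the step size. To our knowledge, the optimal rate as a function of $n$, $K$ and $\kappa$ has remained open under all three schemes. So has the number of epochs after which shuffling becomes useful.

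We approach this problem through an idea that K. Wang et al. (2026) developed for reinforcement learning with verifiable rewards. They regard EMA as redistributing each gradient over later updates, and show that its benefit survives at small learning rates when $\rho=\eta/(1-\beta)$ is held at the scale of the inverse curvature. Under shuffling, this scaling makes the memory span many epochs. Most of the sampling error in a gradient is then canceled by the rest of its epoch before it reaches the iterate. This leads to three results.

**Fourth-order rates for fixed orders.** With $\rho=1/\mu$, where $\mu$ is the strong convexity constant, every fixed order attains error $\widetilde O(K^{-4})$ (Theorem 2).

**An earlier and larger gain from reshuffling.** The same choice gives error $\widetilde O(K^{-3})$ under RR. When $n\ge\sqrt\kappa$, it beats sampling with replacement after $\widetilde O(\sqrt\kappa)$ epochs (Theorem 4).

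**Matching lower bounds.** A fixed $\beta$ cannot improve on $K^{-2}$ (Theorem 5). No constant tuning improves on our rates or on the $\sqrt\kappa$ threshold, beyond logarithmic factors (Theorem 6).

The table lists the optimal worst-case errors up to logarithmic factors. The unit is $\sigma^2/\mu$, where $\sigma^2$ is the gradient variance at the minimizer.

| Order | Without momentum, $K\gtrsim\kappa$ (known) | With momentum (Corollary 7) | Epochs required for our bound |
|---|---|---|---|
| RR | $\kappa/(nK^2)$ | $\kappa/(nK^3)$ | $\sqrt\kappa+\kappa/n$ |
| SS | $\kappa/(nK^2)$ | $\kappa/(nK^4)$ | $\kappa$ |
| IG | $\kappa/K^2$ | $\kappa/K^4$ | $\kappa$ |

## 2 Related work

**Shuffling without momentum.** Upper bounds were developed by Gürbüzbalaban et al. (2021), Nagaraj et al. (2019), Mishchenko et al. (2020), and Liu and Zhou (2024), among others. Lower bounds are due to Safran and Shamir (2020, 2021), Rajput et al. (2020), Cha et al. (2023), and Kim et al. (2025). These works give the known rates in the table. Liu (2026) and Chen and Zhang (2026) treat large learning rates. For quadratics, or under Hessian regularity, plain RR attains $1/(nK)^2+1/(nK^3)$ at fixed problem constants (Rajput et al., 2020; Li, 2026). Our RR bound needs no such regularity and has no $K^{-2}$ term.

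**Shuffling with momentum.** Tran et al. (2024) obtain the $1/(nK^2)$ rate for a method whose momentum is frozen during each epoch. Qiu et al. (2024) analyze the standard method on nonconvex sums. The closest work is by Shaw and Whalley (2025). They discretize the heavy-ball equation at fixed friction, which is asymptotically the same as fixing $\rho$. They prove a stationary mean-square error of third order in the time step for RR. They obtain fourth order for a scheme that follows each fresh permutation by its reversal, and they show that these orders are tight on a model problem. The cubic exponent for RR is therefore due to them. Our additions are the optimal joint dependence on $n$, $K$ and $\kappa$, the $\sqrt\kappa$ threshold, the quartic rate without reversal or randomness, and finite-horizon lower bounds over all tunings.

**Momentum scaling and proof techniques.** With independent samples and small learning rates, conventional momentum behaves like plain SGD (Yuan et al., 2016; R. Wang et al., 2024). From K. Wang et al. (2026) we take the rule of tying $\rho$ to the inverse curvature, and the decomposition of the error into a scalar residual and a linear noise response. Their dynamics have a single curvature and avoid overshoot. In our setting, the steep directions oscillate. We also adapt the shifted reference points of Mishchenko et al. (2020), the auxiliary heavy-ball iterate of Ghadimi et al. (2015), and the exchange couplings of Nagaraj et al. (2019) and Sherman et al. (2021).

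## 3 Preliminaries

### 3.1 Problem class

**Objective.** We minimize $F=\frac1n\sum_{i=0}^{n-1}f_i$ over $\mathbb R^d$, with $n\ge3$. Each $f_i$ is convex and $L$-smooth. The average $F$ is $\mu$-strongly convex, with minimizer $x^\star$ and minimum $F^\star$. Write $\kappa=L/\mu$ and $\xi_i=\nabla f_i(x^\star)$, so that $\sum_i\xi_i=0$. We assume
$$
\frac1n\sum_i\|\xi_i\|^2\le\sigma^2,\qquad F(x_0)-F^\star\le\Delta .
$$
The centered components
$$
g_i(x)=f_i(x)-f_i(x^\star)-\langle\xi_i,x-x^\star\rangle
$$
are nonnegative, convex and $L$-smooth, and their average is $F-F^\star$.

**Notation.** The letters $c,C$ denote positive universal constants, which may change between occurrences. The symbols $\lesssim$ and $\gtrsim$ hide such constants.

### 3.2 Training dynamics

**EMA momentum.** Given $\eta>0$ and $\beta\in[0,1)$, the method starts from $m_0=0$ and performs $T=nK$ updates
$$
m_{t+1}=\beta m_t+(1-\beta)\nabla f_{i_t}(x_t),\qquad x_{t+1}=x_t-\eta m_{t+1}. \tag{1}
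$$
This is the heavy-ball method (Polyak, 1964) with step size $\eta(1-\beta)$. The momentum carries over between epochs, and no bias correction is applied.

**Data orders.** In each epoch, the indices $i_t$ form a permutation. Under RR, these permutations are independent and uniform. Under SS, one uniform permutation is repeated. Under IG, $i_t=t\bmod n$. The prefix sums $S_t=\sum_{s<t}\xi_{i_s}$ vanish at epoch boundaries and satisfy $\|S_t\|\le n\sigma$. For a uniform permutation and $0\le t\le n$,
$$
\mathbb E\|S_t\|^2\le\frac{t(n-t)}{n-1}\sigma^2\le n\sigma^2. \tag{2}
$$

**Worst-case error.** We write $\mathcal E_{\rm RR}(\eta,\beta)$, $\mathcal E_{\rm SS}(\eta,\beta)$ and $\mathcal E_{\rm IG}(\eta,\beta)$ for the supremum of $\mathbb E[F(x_T)-F^\star]$ over the problem class, in all dimensions, under the respective orders.

## 4 Deterministic case: a quartic rate for every fixed order

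Suppose that one order is repeated, and set $\bar S^2=\frac1n\sum_{t<n}\|S_t\|^2$. The sampling errors at the minimizer are then periodic. The next lemma removes them by a small periodic shift.

**Lemma 1 (Periodic response).** *There is an $n$-periodic sequence $(p_t)$ with $p_0=0$ and*
$$
\|p_t\|\le P:=2\eta(1-\beta)n\bar S
$$
*such that $y_t=x_t-p_t$ follows (1) on the functions $\phi_t(y)=g_{i_t}(y+p_t)$, with an initial momentum of norm at most $(1-\beta)n\sigma$.*

Without momentum, the sampling errors displace the iterate by about $\eta\bar S$ within an epoch. The displacement in Lemma 1 carries the additional factor $n(1-\beta)$, the reciprocal of the memory length in epochs. Taking $1-\beta=\eta\mu$ makes this factor small while preserving contraction at a rate of order $\eta\mu$.

**Theorem 2 (Fixed orders).** *Let $1-\beta=\eta\mu$ and $\eta\le c/(nL)$. For every fixed order,*
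$$
F(x_T)-F^\star\le Ce^{-\eta\mu T/96}\Big(\Delta+\frac{\sigma^2}L\Big)+CL\mu^2\eta^4n^2\bar S^2 .
$$

Appendix B proves both statements. We have $\bar S^2\le n^2\sigma^2$ under IG and $\mathbb E\bar S^2\le n\sigma^2$ under SS. Choosing $\eta=\widetilde\Theta(1/(\mu T))$ therefore gives the two quartic rates.

## 5 Stochastic case: reshuffling helps after $\sqrt\kappa$ epochs

Fresh permutations have two effects. The displacements from different epochs now accumulate like a random walk, which costs one power of $K$. On the other hand, the errors caused by differences in component curvature nearly cancel in expectation, which permits a larger learning rate. To quantify both effects, define the energy
$$
W(x,m)=2(F(x)-F^\star)+\frac{\|\beta m\|^2+\|\mu(x-x^\star)-\beta m\|^2}{2\mu}.
$$

**Lemma 3 (Expected descent over an epoch).** *Suppose that*
$$
1-\beta=\eta\mu,\qquad \eta\le c\min\Big\{\frac1L,\frac1{n\sqrt{L\mu}}\Big\}. \tag{3}
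$$
*If an RR epoch takes an arbitrary state $(x,m)$ to $(x^+,m^+)$, then*
$$
\mathbb E\,W(x^+,m^+)\le\Big(1-\frac{\eta\mu n}{64}\Big)W(x,m)+CL\mu^2\eta^4n^3\sigma^2 .
$$

Condition (3) allows $\eta nL$ to be of order $\sqrt\kappa$. In this range, a worst-case bound on the errors within an epoch can exceed the energy dissipated during that epoch, so we must use cancellation.

**Proof sketch.** We subtract the current prefix sum, suitably scaled, from the momentum. The change in the resulting energy consists of dissipation, quadratic remainders, and two terms that correlate the trajectory with the permutation. Each correlation equals an average of differences between runs whose permutations differ by one exchange. An exchange changes only two sampled functions, and (3) prevents its effect from being amplified within the epoch. This makes both correlations as small as the quadratic remainders.

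Iterating the lemma yields the following bound. Appendix C gives the full argument.

**Theorem 4 (Random reshuffling).** *Under RR and (3),*
$$
\mathbb E[F(x_T)-F^\star]\le 2e^{-\eta\mu T/64}\Delta+CL\mu\eta^3n^2\sigma^2 .
$$

## 6 Lower bounds: the limits of tuning

Throughout this section, $\kappa\ge22$ and $\sigma,\Delta>0$. Both lower bounds use one-dimensional quadratics and are proved in Appendix D.

### 6.1 A fixed coefficient cannot improve the exponent

**Theorem 5 (Fixed coefficient).** *Fix $\beta\in(0,1)$ and $n,\mu,L,\sigma,\Delta$. Under each of RR, SS and IG,*
$$
\liminf_{K\to\infty}\;K^2\inf_{\eta>0}\mathcal E(\eta,\beta)>0 .
$$

Thus the faster rates require a coefficient that changes with the training budget. A conventional value such as $\beta=0.9$ does not attain them.

### 6.2 The scaled coefficient is optimal

**Theorem 6 (Arbitrary constant tuning).** *Let $\vartheta=\min\{1,\kappa/K^2\}$. For all $K\ge1$, $\eta>0$ and $\beta\in[0,1)$,*
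$$
\mathcal E_{\rm RR}\gtrsim\min\Big\{\Delta,\frac{\sigma^2\vartheta}{\mu nK}\Big\},\qquad
\mathcal E_{\rm SS}\gtrsim\min\Big\{\Delta,\frac{\sigma^2\vartheta}{\mu nK^2}\Big\},\qquad
\mathcal E_{\rm IG}\gtrsim\min\Big\{\Delta,\frac{\sigma^2\vartheta}{\mu K^2}\Big\}.
$$

For $K\le\sqrt\kappa$, the noise term in the RR bound is $\sigma^2/(\mu nK)$, the rate of sampling with replacement. For larger budgets, the upper and lower bounds meet.

**Corollary 7 (Optimal rates).** *Assume $\Delta\ge\sigma^2/\mu$, and set $\ell=384\log(T\mu\Delta/\sigma^2)$. If $K\ge C\ell(\sqrt\kappa+\kappa/n)$, then*
$$
\frac{\kappa\sigma^2}{\mu nK^3}\lesssim\inf_{\eta,\beta}\mathcal E_{\rm RR}\lesssim\frac{\ell^3\kappa\sigma^2}{\mu nK^3}.
$$
*If $K\ge C\ell\kappa$, then*
$$
\frac{\kappa\sigma^2}{\mu nK^4}\lesssim\inf_{\eta,\beta}\mathcal E_{\rm SS}\lesssim\frac{\ell^4\kappa\sigma^2}{\mu nK^4},\qquad
\frac{\kappa\sigma^2}{\mu K^4}\lesssim\inf_{\eta,\beta}\mathcal E_{\rm IG}\lesssim\frac{\ell^4\kappa\sigma^2}{\mu K^4}.
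$$
*The tuning $\eta=\ell/(\mu T)$, $\beta=1-\ell/T$ attains all three upper bounds.*

*Proof.* The conditions on $K$ imply the learning-rate conditions of Theorems 4 and 2, respectively. The exponential terms in those theorems are at most $Ce^{-\ell/96}\Delta\le C\sigma^2/(\mu T^4)$. Substituting $\eta$ into the remaining terms gives the upper bounds. The lower bounds follow from Theorem 6, since $\vartheta=\kappa/K^2$ and $\Delta\ge\sigma^2/\mu$. ∎

In particular, momentum separates two schemes that have the same worst-case rate without it. For long runs, shuffling once is better than reshuffling by a factor of $K$, up to logarithms.

## 7 Conclusion

We have determined, up to logarithmic factors, the optimal rates of constant-parameter momentum SGD under the three standard data orders. One rule, $\eta/(1-\beta)=1/\mu$, attains all of them.

These results characterize a particular optimizer. Full-gradient and variance-reduced methods converge linearly on the same class. Our lower bounds concern the last iterate and do not cover parameter schedules or output averaging. For fixed orders, the optimal rate with fewer than $\kappa$ epochs remains open.

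## A An energy inequality for one epoch

**Normalization.** Dividing every $f_i$ by $L$ and multiplying $\eta$ by $L$ preserves the iterates and the product $\eta\mu$. In Appendices A–C we may therefore take $L=1$, $x^\star=0$ and $F^\star=0$. Set
$$
\alpha=1-\beta=\eta\mu,\qquad b=\sqrt\mu\le1,\qquad\omega=\eta b,\qquad h=n\omega .
$$
Then $\alpha=b\omega\le\omega$ and $\omega^2=\alpha\eta$. With $v_t=m_t/b$, update (1) becomes
$$
v_{t+1}=\beta v_t+\omega\nabla f_{i_t}(x_t),\qquad x_{t+1}=x_t-\omega v_{t+1}. \tag{4}
$$
Every nonnegative $1$-smooth function $\phi$ satisfies
$$
\|\nabla\phi(x)\|^2\le2\phi(x),\qquad \phi(y)\le2\phi(x)+\|y-x\|^2. \tag{5}
$$
The first bound follows from $\phi(x-\nabla\phi(x))\ge0$. The second follows from the first, smoothness, and Young's inequality.

**The auxiliary system.** Let $\phi_0,\dots,\phi_{n-1}$ be nonnegative, convex and $1$-smooth, with average $\Phi$. In this appendix, $S_1,\dots,S_n$ are arbitrary vectors of norm at most $n\nu$, for some $\nu\ge0$. For $0\le t<n$, let
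$$
\begin{aligned}
G_t&=\nabla\phi_t(y_t),& u_t&=w_t+\omega G_t,\\
y_{t+1}&=y_t-\omega u_t-\omega^2S_{t+1},\qquad& w_{t+1}&=\beta u_t-\alpha\omega S_{t+1}.
\end{aligned} \tag{6}
$$
Define
$$
W_t=2\Phi(y_t)+\tfrac12\|w_t\|^2+\tfrac12\|by_t-w_t\|^2,
$$
$$
R^2=\Phi(y_0)+\|w_0\|^2,\qquad M=R+h\nu,\qquad Z=\omega^2\sum_{t=1}^n\|S_t\|\le h^2\nu .
$$
Finally, let $Y=\max_{t\le n}\|y_t-y_0\|$ and $U=\max_{t<n}\|u_t-w_0\|$.

**Lemma 8 (One epoch).** *If $h\le1/32$, then $Y+U\le8hR+4Z\le8hM$, and $\|w_t\|\lesssim M$ for all $t\le n$. Moreover,*
$$
W_n-W_0\le-\alpha n\big(R^2/8-\Phi(0)-16Z^2\big)+Cn\omega^2M^2+\Gamma_1+\Gamma_2, \tag{7}
$$
*where*
$$
\Gamma_1=2\omega\sum_{t<n}\langle G_t-\nabla\Phi(y_t),w_t\rangle,\qquad
\Gamma_2=-\omega^2\sum_{t<n}\langle2\nabla\Phi(y_t)+b\beta u_t,S_{t+1}\rangle .
$$

*Proof.* We bound the movement within the epoch, compute the energy change in one step, and then sum.

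**Movement.** By (5) and Cauchy–Schwarz, $\sum_t\|G_t\|\le n(\sqrt2R+Y)$. Unrolling (6) gives
$$
u_t=\beta^tw_0+\omega\sum_{s=0}^t\beta^{t-s}G_s-\alpha\omega\sum_{s=1}^t\beta^{t-s}S_s. \tag{8}
$$
Since $1-\beta^t\le\alpha n\le h$, we obtain $U\le h(3R+Y)+Z$. The update of $y_t$ gives $Y\le h(R+U)+Z$. Adding these inequalities and rearranging yields $Y+U\le8hR+4Z$. Together with (5) and (6), this implies
$$
\|u_t\|+\|w_t\|+\|\nabla\Phi(y_t)\|\lesssim M,\qquad \sum_t\|G_t\|^2\lesssim nM^2. \tag{9}
$$
Also, $\omega\|S_t\|\le h\nu\le M$.

**One step.** Let $z_t=by_t-w_t$. Because $b\omega=\alpha$, the prefix terms cancel and $z_{t+1}=z_t-\omega G_t$. Hence
$$
\tfrac12\|z_{t+1}\|^2-\tfrac12\|z_t\|^2=-\alpha\langle G_t,y_t\rangle+\omega\langle G_t,w_t\rangle+\tfrac12\omega^2\|G_t\|^2 .
$$
Using $\beta^2\le1-\alpha$ and $\alpha\omega=b\omega^2$, we get
$$
\begin{aligned}
\tfrac12\|w_{t+1}\|^2-\tfrac12\|w_t\|^2\le{}&\omega\langle G_t,w_t\rangle+\tfrac12\omega^2\|G_t\|^2-\tfrac\alpha2\|u_t\|^2\\
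&-b\beta\omega^2\langle u_t,S_{t+1}\rangle+\tfrac12\omega^4\|S_{t+1}\|^2 .
\end{aligned}
$$
Smoothness gives
$$
2\Phi(y_{t+1})-2\Phi(y_t)\le-2\langle\nabla\Phi(y_t),\omega w_t+\omega^2G_t+\omega^2S_{t+1}\rangle+2\omega^2\|u_t\|^2+2\omega^4\|S_{t+1}\|^2 .
$$
Adding the three relations, summing over $t$, and applying (9), we obtain
$$
W_n-W_0\le-\alpha\sum_{t<n}\big(\langle G_t,y_t\rangle+\tfrac12\|u_t\|^2\big)+\Gamma_1+\Gamma_2+Cn\omega^2M^2 .
$$

**Dissipation.** Convexity and (5) give
$$
\langle G_t,y_t\rangle\ge\phi_t(y_t)-\phi_t(0)\ge\tfrac12\phi_t(y_0)-\tfrac12Y^2-\phi_t(0).
$$
In addition, $\|u_t\|^2\ge\frac12\|w_0\|^2-U^2$. The sum in the preceding bound is therefore at least
$$
n\big[R^2/4-\Phi(0)-(Y^2+U^2)/2\big].
$$
Since $(Y^2+U^2)/2\le64h^2R^2+16Z^2\le R^2/16+16Z^2$, inequality (7) follows. ∎

## B Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* This argument holds for any $\eta$ and any $\alpha=1-\beta$. Extend $i_t$ and $S_t$ periodically to all integers, and define
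$$
\bar m_t=\alpha\sum_{j\ge0}\beta^j\xi_{i_{t-1-j}}=\alpha\Big(S_t-\alpha\sum_{j\ge1}\beta^{j-1}S_{t-j}\Big).
$$
The second expression follows by summation by parts. The first shows that $\bar m_t$ is periodic, sums to zero over a period, and satisfies $\bar m_{t+1}=\beta\bar m_t+\alpha\xi_{i_t}$.

By the second expression and Minkowski's inequality, the root mean square of $\|\bar m_t\|$ over a period is at most $2\alpha\bar S$. Since $S_0=0$, we also have $\|\bar m_0\|\le\alpha n\sigma$.

Set $p_t=-\eta\sum_{s=1}^t\bar m_s$. This sequence is periodic, with $p_0=0$ and $\|p_t\|\le2\eta\alpha n\bar S$. Because $\nabla f_i=\nabla g_i+\xi_i$, the pair $(x_t-p_t,\;m_t-\bar m_t)$ follows (1) on the functions $\phi_t$. ∎

*Proof of Theorem 2.* Let $y_t=x_t-p_t$ and $w_t=\beta(m_t-\bar m_t)/b$. In every epoch, these variables follow (6) with the same functions $\phi_t$ and with the prefix terms equal to zero. We apply Lemma 8 with $\nu=0$, noting that $h\le n\eta\le c$. Thus $M=R$ and $Z=\Gamma_2=0$.

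**The correlation term.** Since $\sum_t(\nabla\phi_t(y_0)-\nabla\Phi(y_0))=0$, smoothness gives
$$
\Big\|\sum_t\big(G_t-\nabla\Phi(y_t)\big)\Big\|\le2nY\lesssim nhR .
$$
Moreover, $\|w_t-w_0\|\le U+\alpha R\lesssim hR$. Writing $w_t=w_0+(w_t-w_0)$ and using (9), we find
$$
|\Gamma_1|\lesssim h^2R^2=(\alpha n)(n\eta)R^2 .
$$
The term $n\omega^2M^2$ obeys the same bound. For small enough $c$, (7) becomes
$$
W_n\le W_0-\alpha n\big(R^2/16-\Phi(0)\big).
$$

**Contraction.** We have $\Phi(0)\le P^2/2$. Applying (5) to each $g_i$ gives $F\le2\Phi+P^2$ and $\Phi\le2F+P^2$. Strong convexity gives $b^2\|y\|^2\le2F(y)$, so
$$
W_0\le2\Phi(y_0)+\tfrac32\|w_0\|^2+2F(y_0)\le6R^2+2P^2 .
$$
Consequently, $W_n\le(1-\alpha n/96)W_0+\alpha nP^2$ in every epoch.

At the start of training, $\|w_0\|\le\alpha n\sigma/b=h\sigma$, so the energy is at most $C(\Delta+\sigma^2+P^2)$. At the end, $x_T=y_T$ and $F(x_T)\le W_T+P^2$. Iterating over the $K$ epochs gives
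$$
F(x_T)\lesssim e^{-\alpha T/96}(\Delta+\sigma^2)+P^2 .
$$
Substituting $P=2\eta^2\mu n\bar S$ and undoing the normalization proves the theorem. ∎

## C Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* Index the epoch by $0\le t\le n$, and set
$$
y_t=x_t,\qquad w_t=\beta v_t-\omega S_t,\qquad\phi_t=g_{i_t}.
$$
By (4), $v_{t+1}=w_t+\omega G_t+\omega S_{t+1}$. Hence (6) holds with $\Phi=F$, $\Phi(0)=0$ and $\nu=\sigma$. Since $S_0=S_n=0$, the quantities $W_0$ and $W_n$ are the two energies in the lemma. Condition (3) states that $\eta\le c$ and $h\le c$. The numbers $R$ and $M$ depend only on the initial state, so they are deterministic.

**The effect of one exchange.** Fix positions $p\ne q$. Use primes for the run from the same initial state with $i_p$ and $i_q$ exchanged. Its permutation is also uniform. Let
$$
A=\|\nabla g_{i_p}(y_0)\|+\|\nabla g_{i_q}(y_0)\|,\qquad B=\|\xi_{i_p}\|+\|\xi_{i_q}\|.
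$$
Then $\mathbb EA^2\le8R^2$, $\mathbb EB^2\le4\sigma^2$, and $\|S_t-S_t'\|\le B$ for all $t$.

Set $Y^*=\max_t\|y_t-y'_t\|$ and $U^*=\max_t\|u_t-u'_t\|$. For $t\notin\{p,q\}$, both runs use the same function, so $\|G_t-G'_t\|\le Y^*$. For $t\in\{p,q\}$, the movement bound of Lemma 8, applied to both runs, gives
$$
\|G_t-G'_t\|\le A+16hM\le A+M .
$$
Subtracting the two versions of (8), and the two position updates, yields
$$
U^*\le hY^*+2\omega(A+M)+\omega hB,\qquad Y^*\le hU^*+\omega hB .
$$
Also, $\|w_t-w_t'\|\le U^*+\omega hB$. Therefore
$$
\delta:=Y^*+U^*+\max_t\|w_t-w'_t\|\lesssim\omega(A+M+hB),\qquad\mathbb E\delta^2\lesssim\omega^2M^2. \tag{10}
$$

**The first correlation.** Fix $t$, and let primes refer to exchanging positions $t$ and $q$. Uniformity gives $\mathbb E\langle G_t,w_t\rangle=\mathbb E\langle\nabla g_{i_q}(y'_t),w'_t\rangle$ for every $q$. Since $\nabla F=\frac1n\sum_q\nabla g_{i_q}$,
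$$
\mathbb E\langle G_t-\nabla F(y_t),w_t\rangle=\frac1n\sum_{q\ne t}\mathbb E\big[\langle\nabla g_{i_q}(y'_t),w'_t\rangle-\langle\nabla g_{i_q}(y_t),w_t\rangle\big].
$$
Each bracket has absolute value at most
$$
\delta\big(\|w'_t\|+\|\nabla g_{i_q}(y_t)\|\big)\lesssim\delta(M+A).
$$
By (10) and Cauchy–Schwarz, the expectation of this bound is at most $C\omega M^2$. Thus $|\mathbb E\Gamma_1|\lesssim n\omega^2M^2$.

**The second correlation.** Let $\psi_t=2\nabla F(y_t)+b\beta u_t$. Fix $p\le t$, and let primes refer to exchanging positions $p$ and $q$. Uniformity and $\sum_q\xi_{i_q}=0$ give
$$
\mathbb E\langle\psi_t,\xi_{i_p}\rangle=\frac1n\sum_{q\ne p}\mathbb E\langle\psi'_t-\psi_t,\xi_{i_q}\rangle .
$$
Since $\|\psi'_t-\psi_t\|\le2\delta$, the right side has absolute value at most $C\omega M\sigma$. Summing over $p\le t$ yields
$$
|\mathbb E\langle\psi_t,S_{t+1}\rangle|\lesssim h\sigma M\le M^2 .
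$$
Thus $|\mathbb E\Gamma_2|\lesssim n\omega^2M^2$.

**Contraction.** By (2), $\mathbb EZ^2\le\omega^4n^3\sigma^2$, so $\alpha\,\mathbb EZ^2\le\omega^2h^3\sigma^2\le\omega^2M^2$. We now take expectations in (7). Using $\omega^2=\alpha\eta$ and $M^2\le2R^2+2h^2\sigma^2$ gives
$$
\mathbb EW_n\le W_0-\alpha n(1/8-C\eta)R^2+C\alpha n\,\eta h^2\sigma^2 .
$$
Choose $c$ so that $C\eta\le1/16$. Strong convexity gives $W_0\le4F(y_0)+\frac32\|w_0\|^2\le4R^2$. Hence
$$
\mathbb EW_n\le(1-\alpha n/64)W_0+C\mu^2\eta^4n^3\sigma^2 .
$$
Undoing the normalization completes the proof. ∎

*Proof of Theorem 4.* Each permutation is independent of the state at the start of its epoch. We apply Lemma 3 conditionally in every epoch and sum the geometric series to obtain
$$
\mathbb E\,W(x_T,m_T)\le e^{-\eta\mu T/64}W(x_0,0)+CL\mu\eta^3n^2\sigma^2 .
$$
The theorem follows from $W(x_0,0)\le3\Delta$ and $F-F^\star\le W/2$. ∎

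## D Proofs of Theorems 5 and 6

We first show that reducing the initial error constrains the tuning. We then show that every tuning satisfying these constraints has a large noise response. We return to the original units, with $\eta$ and $\alpha=1-\beta$ arbitrary. The remaining notation is local to this appendix.

**The instances.** Let $f_i(x)=\lambda x^2/2+\xi_ix$ on $\mathbb R$, with $\lambda\in[\mu,L]$ and $\sum_i\xi_i=0$. Set $\gamma=\eta\alpha$ and $a=\gamma\lambda$, and consider the recurrence
$$
d_{t+1}=(1+\beta-a)d_t-\beta d_{t-1}. \tag{11}
$$
Let the residual $e_t(\lambda)$ solve (11) with $e_{-1}=e_0=1$. Let the response $\Psi_t$ solve it with $\Psi_{-1}=0$ and $\Psi_0=1$. By linearity,
$$
x_T=e_T(\lambda)x_0-\gamma\sum_{t<T}\Psi_t\,\xi_{i_{T-1-t}}. \tag{12}
$$

**Lemma 9 (Necessary tuning).** *If $|e_T(\lambda)|\le1/4$ for all $\lambda\in[\mu,L]$, then*
$$
\gamma L<2(1+\beta),\qquad\eta\mu T>\tfrac12,\qquad\gamma\mu T^2>\tfrac12,\qquad\alpha T>1 .
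$$

If the hypothesis fails, take $\xi_i=0$ and $F(x_0)=\Delta$. The error is then at least $\Delta/16$ under every order, which suffices for both theorems. We may therefore assume the conclusions of Lemma 9.

Fix $\lambda=L/4$ and $x_0=0$. Then
$$
\frac{\kappa}{8T^2}\le a<\frac{1+\beta}2,\qquad\frac a\alpha=\eta\lambda\ge\frac\kappa{8T}. \tag{13}
$$
Let $z_1,z_2$ be the characteristic roots of (11), and set $s=\max_j|1-z_j|$. The numbers $1-z_1$ and $1-z_2$ have product $a$ and sum $\alpha+a$, so
$$
s\ge\max\{\sqrt a,\alpha/2\}. \tag{14}
$$

Call $(d_t)_{t\ge0}$ a *solution* if it satisfies (11) for $t\ge1$. The shift $(Qd)_t=d_{t+1}$ preserves solutions and does not increase the $\ell^2$ norm. We write $\|d\|_I$ for the $\ell^2$ norm over the integers in $I$, and $\|d\|$ when $I=[0,\infty)$.

**Lemma 10 (Norms of solutions).** *For every solution $d$ and every real constant $\bar d$:*

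1. $\|d-\bar d\|_{[0,2n)}\lesssim\|d-\bar d\|_{[0,n)}$;
2. $\|d\|\lesssim\|d\|_{[0,T)}$ *and* $\|d\|\lesssim\|d-Q^Td\|$;
3. $\min\{1,n^2s^2\}\,\|d\|^2_{[0,T)}\lesssim K\|d\|^2_{[0,n)}$.

Both lemmas are proved in Appendix D.1.

**Size of the response.** Let $r_j=\langle\Psi,Q^j\Psi\rangle/\|\Psi\|^2$ and $\varphi=1+\beta-a$. Multiplying (11) for $\Psi$ by $\Psi_t$ and summing over $t\ge0$ gives $(1+\beta)r_1=\varphi$. Squaring (11) and summing gives
$$
\|\Psi\|^2-1=(\varphi^2+\beta^2-2\beta\varphi r_1)\|\Psi\|^2 .
$$
It follows that
$$
\|\Psi\|^2=\frac{1+\beta}{\alpha a(2+2\beta-a)}\ge\frac1{2\alpha a},\qquad\lambda\gamma^2\|\Psi\|^2\ge\frac\eta2 . \tag{15}
$$

From now on, take $\frac1n\sum_i\xi_i^2=\sigma^2$. For a uniform permutation $\pi$ and real weights $d_0,\dots,d_{n-1}$ with mean $\bar d$, the sum $\sum_jd_j\xi_{\pi(j)}$ has mean zero. Since $\mathbb E\,\xi_{\pi(j)}\xi_{\pi(k)}=-\sigma^2/(n-1)$ for $j\ne k$,
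$$
\mathbb E\Big(\sum_jd_j\xi_{\pi(j)}\Big)^2=\frac{n\sigma^2}{n-1}\sum_j(d_j-\bar d)^2. \tag{16}
$$

*Proof of Theorem 6.* We bound the time over which the response varies, and then treat reshuffling and fixed orders in turn.

**Decorrelation time.** The sequence $(r_j)$ is a solution and tends to zero. Let $J$ be the first index with $r_J\le1/2$. The decrements $\delta_t=r_t-r_{t+1}$ satisfy
$$
\delta_0=\frac a{1+\beta},\qquad\delta_t=\beta\delta_{t-1}+ar_t .
$$
For $t<J$, this gives
$$
\delta_t\ge\frac a2\sum_{j\le t}\beta^j\ge\frac a4\min\{t+1,1/\alpha\}.
$$
Summing over $t\le J-2$ yields
$$
\frac12>1-r_{J-1}\ge\frac a8(J-1)\min\{J-1,1/\alpha\}.
$$
Together with (13), we obtain
$$
J\le1+\frac2{\sqrt a}+\frac{4\alpha}a,\qquad N:=\lceil J/n\rceil\lesssim1+\frac K{\sqrt\kappa}. \tag{17}
$$

By Cauchy–Schwarz, $\|\Psi-Q^J\Psi\|\ge(1-r_J)\|\Psi\|\ge\|\Psi\|/2$. Write $J$ as a sum of $N$ integers in $[1,n]$. The triangle inequality shows that one of them, say $l$, satisfies
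$$
\|\Psi-Q^l\Psi\|\ge\frac{\|\Psi\|}{2N}.
$$

**Random reshuffling.** Let $I_k=[kn,(k+1)n)$, and let $\bar\Psi_k$ be the mean of $\Psi$ on $I_k$. Each $I_k$ corresponds to one epoch in (12). Independence and (16) give
$$
\mathbb Ex_T^2\ge\gamma^2\sigma^2D,\qquad D=\sum_{k<K}\|\Psi-\bar\Psi_k\|_{I_k}^2 .
$$
Part 1 of Lemma 10, applied to $Q^{kn}\Psi$, gives
$$
\|\Psi-Q^l\Psi\|_{I_k}\le2\|\Psi-\bar\Psi_k\|_{I_k\cup I_{k+1}}\lesssim\|\Psi-\bar\Psi_k\|_{I_k}.
$$
We sum the squares over $k$ and apply part 2 to the solution $\Psi-Q^l\Psi$. This yields $D\gtrsim\|\Psi\|^2/N^2$. By (15), (17) and $\eta\mu T>1/2$,
$$
\mathbb EF(x_T)\gtrsim\frac{\eta\sigma^2}{N^2}\gtrsim\frac{\sigma^2\vartheta}{\mu nK}. \tag{18}
$$

**Fixed orders.** Define the solution $H=\sum_{k<K}Q^{kn}\Psi$. Let $\bar H$ be its mean on $[0,n)$, and set $V=\|H-\bar H\|^2_{[0,n)}$. For a repeated order, (12) reads
$$
x_T=-\gamma\sum_{j<n}H_j\,\xi_{i_{n-1-j}} .
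$$
The solution $d=H-Q^nH$ telescopes to $\Psi-Q^T\Psi$. Parts 1, 3 and 2 of Lemma 10, in that order, give
$$
V\gtrsim\|d\|^2_{[0,n)}\gtrsim\frac{\min\{1,n^2s^2\}}K\|d\|_{[0,T)}^2\gtrsim\frac{\min\{1,n^2s^2\}}K\|\Psi\|^2 .
$$
Under SS, (16) gives $\mathbb Ex_T^2\ge\gamma^2\sigma^2V$. Under IG, we choose $\xi_{n-1-j}=\sigma\sqrt{n/V}\,(H_j-\bar H)$, which gives $x_T^2=n\gamma^2\sigma^2V$. By (15) and $\eta\mu T>1/2$,
$$
\mathcal E_{\rm SS}\gtrsim\frac{\sigma^2\min\{1,n^2s^2\}}{\mu nK^2},\qquad
\mathcal E_{\rm IG}\gtrsim\frac{\sigma^2\min\{1,n^2s^2\}}{\mu K^2}. \tag{19}
$$
Finally, (13) and (14) give $n^2s^2\ge\kappa/(8K^2)$. ∎

*Proof of Theorem 5.* For SS and IG, substitute $s\ge\alpha/2$ into (19).

For RR, first suppose that $a\le\beta/2$. Then
$$
D\ge\tfrac12(\Psi_1-\Psi_0)^2=\tfrac12(\beta-a)^2\ge\beta^2/8 .
$$
Since $\gamma\ge\alpha/(2\mu T)$, the error is at least $cL\alpha^2\beta^2\sigma^2/(\mu^2T^2)$.

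If instead $a>\beta/2$, then (17) gives $N\le J\lesssim1/\beta$. The first inequality in (18) shows that the error is at least $c\beta^2\sigma^2/(\mu T)$. Both bounds are $\Omega(K^{-2})$, uniformly in $\eta$. ∎

### D.1 Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* We establish the conclusions in order.

**Stability.** Suppose that $a\ge2(1+\beta)$ for some $\lambda\in[\mu,L]$. The sequence $\tilde e_t=(-1)^te_t$ starts from $\tilde e_{-1}=-1$ and $\tilde e_0=1$. Induction in (11) gives
$$
\tilde e_{t+1}-\tilde e_t\ge\beta(\tilde e_t-\tilde e_{t-1})\ge0 .
$$
Thus $|e_T|\ge1$, a contradiction.

**Sufficient movement.** Take $\lambda=\mu$, and let $\varepsilon=\gamma\mu\min\{1/\alpha,T\}$. For $t<T$,
$$
|e_{t+1}-e_t|=\gamma\mu\Big|\sum_{j\le t}\beta^{t-j}e_j\Big|\le\varepsilon\max_{j\le t}|e_j| .
$$
Hence $|e_T-1|\le(1+\varepsilon)^T-1$. If $\varepsilon T\le1/2$, this is less than $3/4$, which contradicts $|e_T|\le1/4$. Therefore $\varepsilon T>1/2$, which gives the second and third conclusions.

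**Sufficient damping.** Suppose that $\alpha T\le1$. For $1\le k<T$, let
$$
a_k=1+\beta-2\sqrt\beta\cos\frac{k\pi}T=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2\frac{k\pi}{2T}.
$$
When $a=a_k$, the roots $\sqrt\beta e^{\pm\mathrm ik\pi/T}$ are distinct and have the same $T$-th power. In that case,
$$
|e_T|=\beta^{T/2}\ge1-\alpha T/2\ge1/2 .
$$
To reach a contradiction, it suffices to find some $a_k\in[\gamma\mu,\gamma L]$. We have
$$
a_1\le\frac{1+\pi^2}{T^2}\le22\gamma\mu\le\gamma L,\qquad a_{k+1}\le4a_k,\qquad a_{T-1}\ge1+\beta>\frac{\gamma L}2 .
$$
The largest $k$ with $a_k\le\gamma L$ therefore satisfies $a_k\ge\gamma L/4\ge\gamma\mu$. ∎

*Proof of Lemma 10.* We locate the roots and then use recurrences with longer strides, as in Turán-type inequalities for exponential sums.

**The roots.** By (13), $z_1+z_2>(1+\beta)/2$, while $z_1z_2=\beta$. Suppose first that the roots are real. Since $1-z_1$ and $1-z_2$ have positive sum and product, we can order the roots so that $0\le z_2\le z_1<1$. Then $1-z_2\le1-z_1z_2=\alpha$, so $1-z_1\ge a/\alpha\ge2/T$.

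Otherwise, the roots are $\sqrt\beta e^{\pm\mathrm i\theta}$ with $\cos\theta>1/2$, so $0<\theta<\pi/3$. Their modulus is at most $1-\alpha/2$, and $s=\sqrt a$. In both cases,
$$
|z_j|\le e^{-1/(2T)},\qquad s\le1 .
$$

For every $m\ge1$, the operator $(Q^m-z_1^m)(Q^m-z_2^m)$ annihilates all solutions. Hence, for $j\ge1$,
$$
d_{t+jm}=A_jd_{t+m}-\beta^mA_{j-1}d_t,\qquad A_j=\sum_{l=0}^{j-1}z_1^{ml}z_2^{m(j-1-l)},\quad A_0=0. \tag{20}
$$

**Part 1.** Take $m=\lfloor n/3\rfloor\ge n/5$. The sequence $d-\bar d$ is annihilated by $(Q^m-1)(Q^m-z_1^m)(Q^m-z_2^m)$. This is a monic polynomial in $Q^m$ whose coefficients have modulus at most $3$. Thus the norm of $d-\bar d$ on a block of length $m$ is at most three times the sum of its norms on the three preceding blocks. Ten blocks cover $[0,2n)$, and the first three lie in $[0,n)$. This proves the claim.

**Part 2.** Take $m=\lfloor T/2\rfloor\ge T/3$. Then $|A_j|\le je^{-(j-1)/6}$. Squaring (20) and summing over $t<m$ and $j\ge1$ proves the first bound.

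For the second bound, the annihilating relation with $m=T$ can be written as
$$
(1-z_1^T)(1-z_2^T)\,d=(1-z_1^T-z_2^T+Q^T)(d-Q^Td).
$$
The scalar on the left has modulus at least $(1-e^{-1/2})^2$. The first operator on the right has norm at most $4$.

**Part 3.** Take $m=\min\{\lfloor n/2\rfloor,\lfloor1/s\rfloor\}$. Then $\min\{1,ns\}\lesssim ms\le1$. We claim that $|A_j|\le4/(ms)$ for all $j$.

If some root has modulus at most $1-s/2$, then
$$
|A_j|\le\frac1{1-(1-s/2)^m}\le\frac4{ms}.
$$
This covers the case of real roots, where $z_2=1-s$.

In the remaining case, the roots are complex and $\sqrt\beta>1-s/2\ge1/2$. The identity
$$
s^2=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2(\theta/2)
$$
gives $\theta\ge\sqrt3s/2$ and $\sin(\theta/2)\le s/\sqrt2$. Since $\theta<\pi/3$, we also have $\theta\le\frac{2\pi}3\sin(\theta/2)\le\pi s/2$. Thus $m\theta\le\pi/2$, and
$$
|A_j|\le\frac1{\sin(m\theta)}\le\frac\pi{2m\theta}\le\frac2{ms}.
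$$

By the claim and (20),
$$
\|d\|_{[jm,\,jm+n-m)}\lesssim\frac{\|d\|_{[0,n)}}{ms}\qquad\text{for every }j\ge0 .
$$
These windows have length $n-m\ge n/2\ge m$, and one starts at every multiple of $m$. If we space their starting points by $m\lfloor(n-m)/m\rfloor\ge n/4$, at most $4K$ of them cover $[0,T)$. Summing their squared norms proves part 3. ∎
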